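# PARALLEL CAUSAL DENOISING WITH BACKWARD BATCHES: FROM CANCELLATION TO THE OPTIMAL BATCH COUNT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A causal denoiser distorts dependent positions that it generates together. For Gaussian data, this error is known to be permanent as long as noise levels only decrease. We ask how many batches exact generation needs if the same sampler may also run a batch backward. For generic Gaussian autoregressions of order $k$ and length $H\ge 2k$, the answer is $k+\Theta(\sqrt k+\log H)$, against $H$ without backward batches. One plan attains this count without knowing the coefficients. It also handles non-Gaussian innovations and returns the very sample that sequential generation would produce. The matching lower bound holds even for plans tailored to the target. For well-conditioned Gaussian sequences with exponentially fading memory, the construction reaches KL divergence $\varepsilon$ in $O(\log(H/\varepsilon))$ batches. Linearity cannot be dropped: some smooth nonlinear Markov chains still need $H$ batches.

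## 1 INTRODUCTION

Sequence models with a separate noise level at each position can denoise many positions at once (Chen et al., 2024). When the denoiser is causal, each position sees only itself and its predecessors, so a parallel update relies on unfinished context. Exactness then appears to require waiting for every dependent position in turn. Is this waiting forced by the denoiser, or by the schedules with which we run it?

Anonymous (2027) analyzes monotone schedules for Gaussian data. The ratio of generated volume to correct volume never decreases, so an error made midway survives to the output. That paper therefore selects batches to minimize the unavoidable error. The sign in its volume identity, however, comes from monotonicity. The sampler is an ordinary differential equation and can also be integrated toward higher noise. Retracing a batch merely undoes it, but returning along a different route leaves a net change. To our knowledge, nobody has asked whether such loops can make this sampler both exact and fast.

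Our observation is that, in a linear autoregression, a loop can do useful work beside an incorrect context. Clean context only translates a batch, and a backward batch removes the same translation. Many stretches of the sequence can therefore be processed together, each beside a placeholder. These loops reshape the initial noise until one synchronous batch turns it into an exact sample.

We make three contributions.

**Exact generation with backward batches.** We construct a target-independent plan with $k+O(\sqrt k+\log H)$ batches. It uses the original denoiser, one copy of the state, and no fresh noise.

**A matching lower bound.** The leading term $k$ and the orders of both additional terms are optimal for almost every Gaussian target in the class.

**A guarantee beyond finite memory.** On the weak-correlation family of Anonymous (2027), the plan achieves vanishing error with logarithmically many batches. At that count, the best consecutive partition has error proportional to $H$.

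## 2 Background and Motivation

**A deterministic batch can be reversed.** Probability flows and flow matching transport noise to data by an invertible map (Song et al., 2021b; Lipman et al., 2023). Running such a map backward is familiar from DDIM inversion (Song et al., 2021a). A position returned to the pure-noise level keeps its stored value, although the other positions stop reading it.

**A wrong context can cancel.** Consider two consecutive positions of a random walk, preceded by an arbitrary clean value $g$. Denoising them one at a time gives $(g+e_1,\ g+e_1+e_2)$, with correctly distributed increments. Denoising them together from a state $z$ gives $(g,g)+\phi(z)$, where the invertible map $\phi$ distorts their dependence.

Now denoise them one at a time and reverse them together. The resulting state is $\phi^{-1}(e_1,\ e_1+e_2)$, which no longer involves $g$. From this state, one joint batch produces the correct increments beside any context.

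**What has to be determined.** Such loops can be nested, as in parallel algorithms for linear recurrences (Kogge & Stone, 1973). Each loop also spends batches on creating and removing its placeholders. Section 3 balances these costs, and Section 4 shows that no other plan does substantially better.

## 3 When backward batches make generation exact

**Sampler.** Let $X\sim P$ on $\mathbb R^H$, let $G\sim\mathcal N(0,I)$ be independent, and write $[H]=\{1,\dots,H\}$. For signals $\alpha\in[0,1]^H$, set $b_i=\sqrt{1-\alpha_i^2}$ and $Y_i=\alpha_iX_i+b_iG_i$. The optimal causal field and its sampler are

$$u_i(\alpha,y)=\mathbb E\big[X_i-\alpha_iG_i/b_i \,\big|\, Y_{1:i}=y_{1:i}\big],\qquad dy_i=u_i(\alpha,y)\,d\alpha_i. \tag{1}$$

The field extends continuously to $\alpha_i=1$, and the sampler starts from $\xi\sim\mathcal N(0,I)$ at $\alpha=0$. This is the sampler of Anonymous (2027, Eq. 2), except that $d\alpha_i$ may be negative.

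**Plans.** A *plan with $D$ batches* is a sequence of sets $\emptyset=S_0,S_1,\dots,S_D=[H]$ in which consecutive sets are strictly nested, in either direction. Batch $t$ acts as follows.

- The set $C_t=S_{t-1}\cap S_t$ stays clean, at signal one.
- The set $B_t=S_{t-1}\triangle S_t$ moves with a common signal. It goes from zero to one if $S_t\supset S_{t-1}$ (*forward*), and from one to zero otherwise (*backward*).
- All other positions stay at signal zero.

The plan is *exact* if its output has law $P$. Consecutive partitions are special cases of forward-only plans. The *sequential plan* has $S_t=[t]$.

**Targets.** Fix $1\le k<H$, and let $\mathrm{pa}(j)=\{i\ge1: j-k\le i<j\}$. An *order-$k$ autoregression* is

$$X_j=\sum_{i\in\mathrm{pa}(j)}\beta_{ji}X_i+E_j, \tag{2}$$

with arbitrary real coefficients and independent innovations $E_j$. To make (1) well posed, we take each $E_j$ to be a bounded variable plus an independent nondegenerate Gaussian. Neither stationarity nor stability is assumed. Throughout, $m=\min\{k,H-k\}$.

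**Theorem 3.1 (A universal exact plan).** There is a plan, depending only on $H$ and $k$, with

$$D\le k+6\sqrt m+7\log_2(H/k)+32 \tag{3}$$

batches that is exact for every order-$k$ autoregression. For every $\xi$, its output equals the output of the sequential plan.

For example, a million positions with $k=100$ need at most 285 batches. The proof also applies to vector-valued frames with matrix coefficients, when the field for frame $j$ reads frames $1{:}j$.

**Why the errors cancel.** We maintain a partition into intervals. Each interval stores the state from which one synchronous batch would realize its correct innovations. The loop of Section 2 merges $r$ adjacent intervals in $r+3$ batches, and merges separated by $k$ positions run together.

Forming intervals of length about $\sqrt k$ costs $k+O(\sqrt k)$ batches. Reaching length $k$ costs another $O(\sqrt k)$. After that, each quadrupling costs 14 batches, regardless of $k$. Appendix A gives the proof.

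The construction uses linearity as well as finite memory. Finite memory alone is insufficient.

**Proposition 3.2 (A nonlinear obstruction).** For every $H\ge2$, there is a first-order Markov chain with a smooth positive density for which every exact plan has at least $H$ batches.

The proof is in Appendix D.

## 4 From cancellation to the optimal batch count

Call (2) *Gaussian* if $E_j\sim\mathcal N(0,\sigma_j^2)$. These targets are parameterized by the coefficients $\beta$ and the positive scales $\sigma$.

**Theorem 4.1 (Optimal batch count).** For Lebesgue-almost every Gaussian order-$k$ autoregression, every exact plan satisfies

$$D\ge k+\max\Big\{\sqrt m-\tfrac12,\ \tfrac15\log_2(H/k)\Big\}, \tag{4}$$

and every exact forward-only plan has $D=H$. The minimum batch count is therefore

$$k+\Theta\Big(\sqrt{\min\{k,H-k\}}+\log(H/k)\Big),$$

with absolute constants. For $H\ge2k$, this is $k+\Theta(\sqrt k+\log H)$.

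*Proof idea.* By analyticity, a plan that is exact on a set of positive measure is exact for the whole Gaussian class. We may then separate the coordinate scales so widely that positions moving together cannot communicate.

In this limit, every position needs a forward batch in which all its parents are clean. If $D$ is close to $k$, distant positions must share most of these batches. Sharing requires either many changes of direction or wide spacing, and balancing the two costs gives $\sqrt m$. Tracing how the last output collects all $H$ inputs gives the logarithm (Appendix B). □

### 4.1 Partial noise levels do not change the order

One could also stop at intermediate signals, or move positions in opposite directions at once. This saves at most a constant factor.

**Proposition 4.2 (General schedules).** Let $\alpha$ be a continuous piecewise linear path in $[0,1]^H$ from the all-zero vector to the all-one vector. If it is exact for every Gaussian order-$k$ autoregression, it has at least $\max\{k+1,\log_2H\}$ segments.

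### 4.2 Imperfect fields and fading memory

A construction based on cancellation could amplify errors exponentially in its length. For well-conditioned Gaussian targets, the amplification is polynomial in $H$. Matrix norms are operator norms.

**Theorem 4.3 (Stability and fading memory).** Let $P=\mathcal N(0,\Sigma)$, where $\Sigma$ has spectrum in $[1/\kappa,\kappa]$, and write its field as $L(\alpha)y$.

1. There is $c=c(\kappa)$ with the following property. Suppose $P$ has order $k$. Run the plan of Theorem 3.1 with a continuous linear field satisfying $\sup_\alpha\|\widehat L(\alpha)-L(\alpha)\|\le\delta\le H^{-c}$. Its output $\widehat F\xi$ satisfies $\|\widehat F-\mathrm{chol}(\Sigma)\|\le H^c\delta$.
2. Suppose instead that $|(\Sigma^{-1})_{ij}|\le\kappa\theta^{|i-j|}$ for some $0<\theta<1$. For every $0<\varepsilon<1$, there is a plan depending only on $(H,\kappa,\theta,\varepsilon)$, with $O_{\kappa,\theta}(\log(H/\varepsilon))$ batches, whose output law $Q$ satisfies $\mathrm{KL}(Q\|P)\le\varepsilon$.

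Appendix C proves both parts.

**Comparison with optimal batch selection.** Anonymous (2027, Theorem 4.3) considers $\Sigma=s^2(I+M)$, where $M$ is tridiagonal with zero diagonal. Its adjacent entries have magnitudes in $[\rho/2,\rho]$, with $\rho\le1/5$. By Eq. (62) there, every consecutive $D$-batch partition has

$$\mathrm{KL}(Q\|P)\ge\tfrac{19}{640}\rho^2(H-D).$$

The Neumann series gives $|(\Sigma^{-1})_{ij}|\le\frac53s^{-2}(2/5)^{|i-j|}$, so part 2 applies. At fixed $s$ and $\rho$, backward batches achieve error $1/H$ with $O(\log H)$ batches. The best consecutive partition at the same count has error $\Omega(H)$.

## 5 Conclusion

For linear autoregressions, the waiting required by a causal denoiser comes from monotone scheduling. Backward batches reduce the generic Gaussian count from $H$ to $k+\Theta(\sqrt k+\log H)$ when $H\ge2k$.

These results count exactly integrated batches, and we make no claim about wall-clock time or trained nonlinear networks. The plan revisits positions and finishes all of them in its last batch, so it does not stream. We have not determined whether the $\sqrt k$ term persists for the wider class of schedules in Proposition 4.2.

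## A Construction of the exact plan

### A.1 Regression and regularity

Write $X=Z+Z'$, where $Z$ is bounded and $Z'\sim\mathcal N(0,\Sigma)$ is independent and nondegenerate. Put $A=\mathrm{diag}(\alpha)$ and

$$R=I+A(\Sigma-I)A\succeq\min\{1,\lambda_{\min}(\Sigma)\}\,I.$$

Restrict all vectors and matrices to $1{:}i$. Gaussian regression conditional on $Z$ gives

$$u_i(\alpha,y)=\big[\bar z+(\Sigma-I)AR^{-1}(y-A\bar z)\big]_i,\qquad \bar z=\mathbb E[Z\mid Y=y].$$

The function $\bar z$ is continuous in $(\alpha,y)$, and its Jacobian $\mathrm{Cov}(Z\mid Y=y)AR^{-1}$ is bounded. Hence $u$ is continuous for $\alpha$ in the closed cube and uniformly Lipschitz in $y$.

Every batch is therefore a bijection, inverted by the opposite batch with the same active and clean sets. Also, $u_i$ does not depend on $y_j$ when $j\ne i$ and $\alpha_j=0$, because $Y_j$ is then independent noise.

For a centered Gaussian target, $u=L(\alpha)y$, where $L$ is lower triangular and

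$$L_{i,1:i}=[(\Sigma-I)A]_{i,1:i}\,(R_{1:i,1:i})^{-1}. \tag{5}$$

### A.2 Clean context acts by translation

For an interval $I$, write $\mathrm{pa}(I)=\mathrm{pa}(\min I)$. Solving (2) on $I$ gives

$$X_I=h_I(X)+M_IE_I.$$

Here $h_I$ is linear and reads only $\mathrm{pa}(I)$, and $M_I$ is unit lower triangular. Let $\phi_I$ be the map of one synchronous forward batch for the target $M_IE_I$.

The next lemma extends the Gaussian conditional identity of Anonymous (2027, Theorem 4.1). Only the $k$ preceding positions need to be clean.

**Lemma A.1 (Local action).** In a forward batch with $I\subseteq B_t$ and $\mathrm{pa}(I)\subseteq C_t$, the values on $I$ change by

$$y_I\longmapsto h_I(y)+\phi_I(y_I),$$

whatever happens at other positions. The corresponding backward batch applies $y_I\mapsto\phi_I^{-1}(y_I-h_I(y))$.

*Proof.* Let $a<1$ be the active signal. The observations before $I$ determine $h_I(X)$ and are independent of $(E_I,G_I)$. Moreover,

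$$Y_I-a\,h_I(X)=aM_IE_I+\sqrt{1-a^2}\,G_I.$$

If $u^I$ denotes the synchronous causal field of $M_IE_I$, conditioning gives

$$u_I(\alpha,y)=h_I(y)+u^I\big(a,\ y_I-a\,h_I(y)\big).$$

This holds for almost every $y$. By continuity it holds for all $y$, and at $a=1$. Since $h_I(y)$ is constant during the batch, $y_I-a\,h_I(y)$ follows the flow defining $\phi_I$. □

### A.3 Merging intervals

Fix $\xi$ and set $e_j=\phi_{\{j\}}(\xi_j)$. For a single position, (1) is the ordinary probability flow. Its field is Lipschitz, so it transports $\mathcal N(0,1)$ to its target (Song et al., 2021b; Lipman et al., 2023). Thus $e$ has the law of $E$. By Lemma A.1, the sequential plan outputs $M_{[H]}e\sim P$.

Say that the state *encodes* an interval partition $\pi$ if all signals are zero and

$$y_I=\phi_I^{-1}(M_Ie_I)\qquad\text{for all }I\in\pi. \tag{6}$$

The initial state encodes the singletons. If the state encodes $\{[H]\}$, one forward batch produces $M_{[H]}e$.

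**Lemma A.2 (Simultaneous merges).** Suppose the state encodes $\pi$. Let $\mathcal J$ be a family of intervals, each a union of at most $r$ members of $\pi$, with at least $k$ positions between any two. At most $r+3$ batches produce the state encoding the partition in which each $J\in\mathcal J$ is merged.

*Proof.* Let $C$ be the complement of $\bigcup\mathcal J$. Perform four steps, omitting empty batches.

1. Move $C$ forward in one batch. Call its resulting values $g$.
2. For $i=1,\dots,r$, move the $i$th piece of every $J$ forward in one batch.
3. Move $\bigcup\mathcal J$ backward in one batch.
4. Move $C$ backward in one batch.

The separation assumption gives $\mathrm{pa}(J)\subseteq C$. In step 2, the parents of each active piece $I$ lie in $C$ or in earlier pieces of the same $J$. By Lemma A.1 and (6), that piece receives $h_I(y)+M_Ie_I$.

After step 2, the values on $J$ therefore solve (2) with innovations $e_J$ and context $g$. That is, $y_J=h_J(g)+M_Je_J$. Step 3 changes this to $\phi_J^{-1}(M_Je_J)$.

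During steps 1 and 4, all positions outside $C$ have signal zero and do not affect the field on $C$. Step 4 thus inverts step 1 and restores the original values on $C$. □

### A.4 Proof of Theorem 3.1

Put $\ell=\lceil\sqrt m\rceil$, $n=\lceil m/\ell\rceil\le\ell$, and $p=k+\ell$. Cut $[H]$ into periods of length $p$. Cut each period into $n$ pieces of length $\ell$ and a final piece of length $p-n\ell$, truncating at $H$. The final length is positive because $n\ell\le m+\ell-1<p$.

*From singletons to pieces.* Copies of the same length-$\ell$ piece in different periods have at least $k$ positions between them. If $m=k$, copies of the final piece are separated by at least $n\ell\ge k$ positions. If $m<k$, then $H=k+m\le p+n\ell$, so the final piece occurs only once. Apply Lemma A.2 once for each of the $n+1$ piece types. This costs at most $p+3(n+1)$ batches.

*From pieces to periods.* Merge the pieces of all odd periods, and then those of all even periods. This costs at most $2(n+4)$ batches.

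*From periods to the whole sequence.* Every interval except possibly the last now has length at least $k$. Group the intervals in fours. Merge the odd groups and then the even groups, using at most 14 batches. At most $\lceil\log_4(H/k)\rceil$ repetitions leave one interval.

Including the last forward batch, the total is at most $k+\ell+5n+7\log_2(H/k)+26$. Since $n\le\ell\le\sqrt m+1$, this proves (3). □

## B Proof of the lower bounds

### B.1 From one generic target to the whole class

For a Gaussian target, a plan outputs $F\xi$, where $F$ is lower triangular with positive diagonal. Exactness is therefore equivalent to $F=T$, where

$$T=\mathrm{chol}(\Sigma)=(I-\beta)^{-1}\mathrm{diag}(\sigma).$$

By (5) and analytic dependence of linear ODEs on parameters, $F-T$ is real analytic on the connected domain of $(\beta,\sigma)$. It vanishes either identically or only on a null set.

There are countably many plans. Outside one null set, every exact plan is thus exact for all Gaussian order-$k$ targets. We assume this universal exactness from now on.

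### B.2 Separating the scales

We treat piecewise linear schedules, which include plans. For segment $t$, define three sets:

- $C_t$ contains the positions at signal one throughout.
- $B_t^+$ contains those that start below one and end at one.
- $B_t^-$ contains those that start at one and end below it.

For disjoint sets $B$ and $C$, let $K(B,C)$ fix the coordinates outside $B$ and apply, for $j\in B$,

$$y_j\longmapsto\mathbb E\big[X_j\mid X_{C\cap[1,j)}=y_{C\cap[1,j)}\big]+\sigma_j(C)\,y_j,\qquad \sigma_j(C)^2=\mathrm{Var}\big(X_j\mid X_{C\cap[1,j)}\big).$$

**Lemma B.1 (Limiting factorization).** A universally exact schedule satisfies, for every Gaussian order-$k$ target,

$$T=K_D\cdots K_1,\qquad K_t=K(B_t^+,C_t)\,K(B_t^-,C_t)^{-1}. \tag{7}$$

*Proof.* The rescaled target $(s_jX_j)_j$ also has order $k$. Following Anonymous (2027, Eq. 11), put

$$g_j=\sqrt{b_j^2+s_j^2\alpha_j^2},\qquad \tilde\alpha_j=s_j\alpha_j/g_j,\qquad \tilde b_j=b_j/g_j.$$

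Its noisy observations are $g_j(\tilde\alpha_jX_j+\tilde b_jG_j)$. Differentiating and conditioning shows that its sampler, divided coordinatewise by $g$, is the sampler for $X$ along the schedule $\tilde\alpha$. Since $g_j$ starts at one and ends at $s_j$, that schedule has endpoint map $T$.

Take $s_j=\lambda^{H+1-j}$ and let $\lambda\downarrow0$. Consider the second half of segment $t$. Positions outside $C_t\cup B_t^+$ have monotone signals $\tilde\alpha_j=o(1)$. For $j\in B_t^+$, with $\tau$ the time remaining in the segment,

$$\tilde\alpha_j/\tilde b_j=s_j\alpha_j/b_j\asymp s_j/\sqrt\tau.$$

Thus $\tilde\alpha_j$ rises from $o(1)$ to $1-o(1)$ while $\sqrt\tau\in[s_j\lambda^{1/2},s_j\lambda^{-1/2}]$. These windows have disjoint interiors and occur in decreasing order of $j$.

The equation is $dy=\mathrm{diag}(d\tilde\alpha)L(\tilde\alpha)y$, with $L$ continuous on the closed cube and total signal variation at most $H$. By Gronwall's inequality, discarding motions of total variation $o(1)$ and rounding the resting signals to zero or one changes its map by $o(1)$. The map therefore converges to that of moving the positions of $B_t^+$ one at a time, last position first.

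When $j$ moves in this limit, it reads only itself and $C_t\cap[1,j)$. Its scalar Gaussian flow is row $j$ of $K(B_t^+,C_t)$. Applying the same argument in reversed time to the first half gives $K(B_t^-,C_t)^{-1}$. Multiplying the limits proves (7). □

**Lemma B.2 (Clean parents).** For each $j$, there is a segment $t(j)$ with $j\in B^+_{t(j)}$ and $\mathrm{pa}(j)\subseteq C_{t(j)}$.

*Proof.* Take all coordinates other than $j$ to be independent standard normals. Set $X_j=\sum_{i\in\mathrm{pa}(j)}X_i+E_j$ with $E_j\sim\mathcal N(0,\eta^2)$. Then $\sigma_j(C)^2=\eta^2+|\mathrm{pa}(j)\setminus C|$. The $(j,j)$ entry of (7) reads

$$\prod_{t:\,j\in B_t^+}\sigma_j(C_t)=\eta\prod_{t:\,j\in B_t^-}\sigma_j(C_t).$$

The right side tends to zero with $\eta$. If the required segment did not exist, the left side would be at least one. □

Fix one such $t(j)$ for each $j$. Any $k+1$ consecutive positions have distinct values of $t(j)$, so $D\ge k+1$. In a forward-only plan, each position moves once and $j-1\in C_{t(j)}$. Hence $t(1)<\dots<t(H)$, and $D=H$.

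For a general plan, put $\Delta=D-k\ge1$. At least $k+1$ batches are forward, so at most $\Delta-1$ are backward. A *run* is a maximal sequence of consecutive batches with the same direction. There are at most $\Delta$ forward runs and at most $2\Delta-1$ runs in all.

### B.3 The square-root term

Consider positions $1,\dots,k+m$. Since $m\le k$, each batch equals $t(j)$ for at most two of them. Call a batch *shared* if it does so for two, and let $N$ be the number of shared batches. Counting positions gives $k+m\le D+N$, or

$$m-N\le\Delta. \tag{8}$$

Write the two positions of a shared batch $t$ as $v_t$ and $w_t+k$. They are more than $k$ apart, so $1\le v_t<w_t\le m$. By Lemma B.2 and $m\le k$,

$$S_t\supseteq[1,v_t]\cup[w_t,m].$$

If $t'>t$ is shared and belongs to the same forward run, then $v_{t'}\notin S_t$. Hence $v_t<v_{t'}<w_t$. Together with $v_{t'}<w_{t'}$, this shows that every $v$ in a run lies below every $w$ in that run.

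The $v_t$ are distinct, as are the $w_t$. A run with $n_r$ shared batches therefore contributes at least $n_r^2$ to $\sum_t(w_t-v_t)$. On the other hand, the sums of two $N$-element subsets of $[m]$ differ by at most $N(m-N)$. Cauchy–Schwarz and (8) give

$$\frac{N^2}{\Delta}\le\sum_r n_r^2\le\sum_t(w_t-v_t)\le N(m-N)\le N\Delta.$$

Thus $N\le\Delta^2$, and

$$m\le\Delta^2+\Delta. \tag{9}$$

In particular, $\Delta\ge\sqrt m-\frac12$.

### B.4 The logarithmic term

Apply (7) to the standard Gaussian random walk, for which $T_{Hi}=1$ for every $i$. By the Markov property, row $j$ of $K_t$ is supported on $j$ and, if it exists, $\max(C_t\cap[1,j])$. Define

$$\Omega_D=\{H\},\qquad \Omega_{t-1}=\Omega_t\cup\{\max(C_t\cap[1,j]):j\in\Omega_t\},$$

omitting undefined maxima. Row $H$ of $K_D\cdots K_{t+1}$ is supported on $\Omega_t$, so $\Omega_0=[H]$. Since $|\Omega_{t-1}|\le2|\Omega_t|$, we obtain $D\ge\log_2H$. This completes the proof of Proposition 4.2.

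For plans, we must show that the logarithm is paid in addition to $k$. Cutting $[H]$ after each element of $\Omega_t$ divides it into *cells*. As we pass from $\Omega_t$ to $\Omega_{t-1}$, we append a letter to each cell's word.

- A cell disjoint from $C_t$ is unchanged and receives 1.
- A cell meeting $C_t$ is cut after its last element of $C_t$. The left part receives 0. The right part, if nonempty, receives 1.

Parts inherit the earlier letters, so distinct cells at the same time have distinct words. Letter 1 means that the cell misses $C_t$. Letter 0 means that its right endpoint lies in $C_t$.

Within a forward run, $C_t$ shrinks as $t$ decreases, so a 1 is followed only by 1s. Within a backward run, $C_t$ grows as $t$ decreases, so a 0 is followed only by 0s. At a fixed time, a word is therefore determined by its number of 1s in each run.

Call a cell *long* if it contains $k+1$ consecutive positions $i,\dots,i+k$, and *short* otherwise. A long cell and all its ancestors meet $C_{t(j)}$ for $j=i+1,\dots,i+k$. These are $k$ distinct batches, so its word has at most $\Delta$ ones. With at most $2\Delta-1$ runs, the number of long cells at any time is at most

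$$\binom{3\Delta-1}{\Delta}\le2^{3\Delta-1}.$$

Every position starts in the long cell $[H]$ and ends in a singleton. In one batch, a long cell releases at most $2k$ positions into short cells. Hence $H\le kD\,8^\Delta$.

If $H\ge2k$, then $m=k$, and (9) gives $D\le\Delta^2+2\Delta\le4^\Delta$. Thus $H/k\le32^\Delta$. If $H<2k$, the same inequality follows from $\Delta\ge1$. This proves (4) and Theorem 4.1. □

## C Proof of the stability guarantee

Call a matrix *controlled* if it and its inverse have norm at most $H^{O_\kappa(1)}$. Constants can be absorbed because $H\ge2$.

**One batch.** With $W=\mathrm{chol}(R)^{-1}$, (5) becomes

$$L=\mathrm{tril}\big((\Sigma-I)AW^{\mathsf T}\big)\,W,$$

where $\mathrm{tril}$ keeps the lower triangle and the diagonal. Dyadic splitting writes $\mathrm{tril}(M)$ as the diagonal plus $\lceil\log_2H\rceil$ direct sums of submatrices of $M$. Each term has norm at most $\|M\|$.

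Since $\|W\|^2\le\kappa$, we get $\|L\|\le\kappa^2(1+\lceil\log_2H\rceil)$. By Gronwall's inequality, the map of any batch or part of a batch is controlled.

**The whole trajectory.** Suppose the target has order $k$, and let $F(\tau)$ map $\xi$ to the state at time $\tau$ of the plan. For an interval $I$, we have $M_Ie_I=T_{II}\xi_I$ and $(T_{II})^{-1}=(T^{-1})_{II}$. Both $T_{II}$ and its inverse thus have norm at most $\sqrt\kappa$, and the one-batch bound applies to $\phi_I$.

Between merges, (6) gives $F=\mathrm{blockdiag}_I(\phi_I^{-1}T_{II})$, which is controlled.

Now stop after a whole number of batches in step 2 of Lemma A.2. Let $U$ be the positions moved so far in that step. The values on $C$ are a controlled function of $\xi_C$, and unmoved pieces still satisfy (6). On $U$, the recursion gives

$$(T^{-1})_{UU}\,y_U+(T^{-1})_{UC}\,y_C=\xi_U.$$

By the separation assumption, $(T^{-1})_{UU}$ is block diagonal over the maximal intervals of $U$, and hence controlled. Also $\|(T^{-1})_{UC}\|\le\sqrt\kappa$. Solving for $y$ in terms of $\xi$, and conversely, shows that $F$ is controlled.

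Every other time lies within one batch of a state just considered. Therefore $\|F(\tau)^{\pm1}\|\le\Lambda=H^{O_\kappa(1)}$ throughout the plan.

**Part 1.** The matrix $V=F^{-1}\widehat F$ satisfies

$$dV=F^{-1}\,\mathrm{diag}(d\alpha)\,(\widehat L-L)\,F\,V.$$

At the endpoint, $\|V-I\|\le\exp(D\Lambda^2\delta)-1$ and $F=T$. Since $D=O(H)$, the claim follows.

**Part 2.** Delete the entries of $\Sigma^{-1}$ with $|i-j|>k$. This changes it in norm by at most $\eta=2\kappa\theta^{k+1}/(1-\theta)$. For $\eta\le1/(2\kappa)$, the result is the inverse of a covariance $\Sigma'$ with spectrum in $[1/(2\kappa),2\kappa]$, and $\|\Sigma-\Sigma'\|\le2\kappa^2\eta$.

Marginalizing the last coordinate preserves the bandwidth of a precision matrix, so $\Sigma'$ defines an order-$k$ autoregression. By (5), corresponding rows of the two fields differ by $O_\kappa(\eta)$. The fields thus differ in norm by $O_\kappa(\sqrt H\eta)$.

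Apply part 1 to $\Sigma'$, taking the true field as $\widehat L$. For $\eta$ below a suitable inverse power of $H$, every eigenvalue $\nu_i$ of $\Sigma^{-1}\widehat F\widehat F^{\mathsf T}$ is within $H^{O_\kappa(1)}\eta\le\frac12$ of one. Then

$$\mathrm{KL}(Q\|P)=\tfrac12\sum_i(\nu_i-1-\log\nu_i)\le H^{O_\kappa(1)}\eta^2.$$

Some $k=O_{\kappa,\theta}(\log(H/\varepsilon))$ meets these requirements and makes the bound at most $\varepsilon$. Equation (3) gives the batch count. If this $k$ is at least $H$, use the sequential plan. □

## D A nonlinear chain that needs every batch

Let $\gamma$ denote the standard Gaussian density. For $\omega\ge1$, take the target density $\gamma(x)r_H(x)$, where

$$r_j(x)=\prod_{i=2}^j\Big(1+\tfrac12\sin(\omega x_{i-1})\sin x_i\Big).$$

Each factor integrates to one against $\gamma(x_i)$. The target is therefore a Markov chain with prefix densities $\gamma r_j$. Bayes' rule and Gaussian integration by parts give

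$$u_j(\alpha,y)=\frac{\mathbb E[(\partial_jr_j)(\alpha y+bG)]}{\mathbb E[r_j(\alpha y+bG)]},$$

with coordinatewise products.

Uniformly in $\omega$, the functions $r_j$, $1/r_j$ and $\partial_jr_j$ are $O_H(1)$. The gradients of $r_j$ and $\partial_jr_j$ are $O_H(\omega)$. Hence $|\partial_{y_i}u_j|=O_H(\omega)$ for every $i$. For an active position $i$, differentiating the Gaussian kernel instead gives $O_H(1/b_i)$, which is integrable in $\alpha_i$.

By Gronwall's inequality, each forward or backward batch has Lipschitz constant $O_H(\omega)$. The first batch has no clean context, so its constant is $O_H(1)$. A plan with at most $H-1$ batches thus has Lipschitz constant $O_H(\omega^{H-2})$.

The map of any plan is continuous and triangular, and each output increases strictly in its own input. If the plan is exact, its map must be the conditional quantile map. Thus $x_1=\xi_1$ and, for $j\ge2$,

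$$\int_{-\infty}^{x_j}\gamma(z)\Big(1+\tfrac12\sin(\omega x_{j-1})\sin z\Big)dz=\int_{-\infty}^{\xi_j}\gamma(z)\,dz.$$

This map fixes the origin. Differentiating there gives

$$\frac{\partial x_H}{\partial\xi_1}=(c\,\omega)^{H-1},\qquad c=\frac1{2\gamma(0)}\int_0^\infty\gamma(z)\sin z\,dz>0.$$

For large $\omega$, this contradicts the Lipschitz bound and proves Proposition 3.2. □

## E Additional related work

**Exact parallel schedules.** With conditionals that read context on both sides, bisection samples an order-$k$ Markov law in $O(k\log(H/k))$ rounds for $H\ge2k$ (Bansal et al., 2026; Wen et al., 2026, Proposition 8). Under a path-dependence assumption, Tsui et al. (2026) identify the least number of zero-cost monotone steps with treedepth. A causal field cannot condition on a later midpoint, so bisection is unavailable here. Our count is additive in $k$ and $\log H$, although our targets are more restricted and a batch is a complete flow solve. Autospeculation handles general targets using many simultaneous oracle queries and rejection steps (Anari et al., 2025).

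**Increasing the noise during sampling.** RePaint and Diffusion ReRoll re-noise partial outputs to revise them (Lugmayr et al., 2022; Kim et al., 2026), and Khan (2026) tests non-monotone schedules of a single noise level. Jiang et al. (2025) prove that remasking adds expressive power when the predictor can be designed for the task. Here the predictor is fixed by the target, and only the path of noise levels is chosen.

**Origins of the construction.** Merging blocks of a linear recurrence is classical (Kogge & Stone, 1973). Creating a context and then undoing it follows reversible computation (Bennett, 1973), and using registers with arbitrary contents resembles catalytic computation (Buhrman et al., 2014). Haah et al. (2018) combine forward and backward evolutions to decompose lattice dynamics. The new elements are the realization of such merges by an unchanged causal sampler and the matching lower bound.
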